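\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\win}{\mathsf{Win}}
\newcommand{\dwin}{\mathsf{DWin}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\comp}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\title{One Hidden Move Suffices:\\ Action Deception by a Single Pursuer on a Connected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the reachability games with action misperception of Kulkarni and Fu, Player~1 (P1) has actions that Player~2 (P2) does not know about, and P2 randomizes over all the actions he believes to be safe. We ask \emph{how much P1 must hide in order to win with probability one from every state}, and we answer this for pursuit games. P1 moves a pursuer on a connected undirected graph with $n$ vertices, P2 moves an evader who can make every publicly known move of the pursuer, and either may stand still. We prove three results. First, deception is all or nothing: if the hidden actions would change the winner at even one state when announced, then P1 wins almost surely from every state by concealing them, and otherwise she gains nothing. One hidden move between two suitable vertices always suffices, and we determine exactly which moves work. Second, whenever deception helps, an evader who randomizes uniformly is captured in $O(nm)$ expected rounds, where $m$ is the number of edges he can use. This is tight in the worst case. Third, a second pursuer can be a handicap: there are graphs on which one pursuer needs a single hidden move and two pursuers need $\Omega(n)$ of them.
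\end{abstract}

\section{Introduction}

In a reachability game on a graph, P1 (``she'') tries to reach a set of final states and P2 (``he'') tries to keep her out of it. Kulkarni and Fu~\cite{KF20} studied such games when P2 underestimates P1's action set. He solves the game as he perceives it, gives positive probability to every action that appears safe, and revises his perception when he sees an unfamiliar action. The states from which P1 then wins with probability one form her \emph{deceptive almost-sure winning} (DASW) region. Kulkarni and Fu showed that this region contains the ordinary winning region and can be strictly larger. In their gridworld experiment, a robot conceals three diagonal actions and thereby wins from some of the states that she would otherwise lose.

This leaves open how the size of the gain depends on the size of the secret. One might expect a secret that affects one spot of the map to have a limited effect, but examples alone cannot settle this. We ask: \emph{how much must P1 hide so that deception wins from every state?} In an unrestricted game the answer depends on the instance, so we study the basic game between two agents on a map, in which P1 has to catch P2. The smallest secret in this game is a \emph{shortcut}: a single one-way move from one vertex to another. We show that one shortcut is enough on every connected map, including maps on which about $\sqrt n$ pursuers are needed in open play.

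Later work on action deception showed that it brings no advantage for sure winning~\cite{KF21}, and extended it to quantitative objectives in concurrent stochastic games~\cite{SHF23} and to hidden sensors~\cite{UHKF24}. These papers give methods for solving a given instance. To our knowledge, they do not bound how much has to be hidden on any family of maps.

With complete information, our game is Cops and Robbers. The graphs on which one cop wins were characterized by Nowakowski and Winkler~\cite{NW83} and Quilliot~\cite{Q78} through the removal of dominated vertices. This method was extended to players with different moves in~\cite{CCNV11,BM17}, and we use it too. The $\sqrt n$ examples follow from a bound of Aigner and Fromme~\cite{AF84}. The closest probabilistic model is the \emph{drunk robber}~\cite{KP12}, who performs a random walk and can be caught in $n+o(n)$ expected steps~\cite{KW14}. A drunk robber ignores the cop, so almost-sure capture is immediate. Our evader never makes a losing move in the game he knows. From a position that he wins in that game, he cannot be caught without a hidden action. The issue is whether a pursuer can always bring such an evader to the one position where her secret matters.

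Our contributions concern the opponent model of~\cite{KF20} on connected undirected maps, with an evader who can make all of the pursuer's public moves.

\paragraph*{An All-or-Nothing Law}
With one pursuer, the positions that P2 regards as safe form a connected graph of diameter less than $3n$ (Theorem~\ref{thm:connected}). Consequently, for arbitrary hidden actions, the DASW region is either the whole state space or just the region that P1 wins without them (Theorem~\ref{thm:all}). A shortcut from $u$ to $v$ helps exactly when a pursuer at $u$, moving first, cannot catch an evader at $v$ in open play (Theorem~\ref{thm:shortcut}).

\paragraph*{A Tight Bound on the Capture Time}
Whenever deception helps, a single pursuer catches a uniformly randomizing evader in $O(nm)$ expected rounds and uses a hidden action at most once (Theorem~\ref{thm:upper}). For some graphs and shortcuts, at every edge density, all strategies need $\Omega(nm)$ expected rounds (Theorem~\ref{thm:lower}).

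\paragraph*{The Cost of a Second Pursuer}
For each fixed $k\ge2$, the number of shortcuts that $k$ pursuers need is $\Theta(n)$ in the worst case (Theorem~\ref{thm:many}). A stronger team can make P2 too cautious to travel to the place where the secret matters.

\section{Preliminaries}

\subsection{Games with Action Misperception}

A game on graph is a tuple $\game=\langle S,A_1\cup A_2,T,F\rangle$. The finite state set $S$ is divided between the players, $A_i$ is the action set of player $i$, $T$ is a deterministic transition function, and the play ends with a win for P1 when it enters $F\subseteq S$. For $X\subseteq A_1$, let $\game(X)$ be the game in which P1 may use only the actions in $X$. Its sure-winning regions $\win_1(X)$ and $\win_2(X)$ partition $S$. In $\win_1(X)$, P1 can force a win without repeating a state. The region $\win_2(X)$ is the largest subset of $S\setminus F$ that no action in $X$ leaves and in which P2 always has an action that stays inside.

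P2's \emph{perception} is the set $X$ of actions that he attributes to P1. It starts as a set $X_0\subseteq A_1$ of \emph{public} actions, and the other actions of P1 are \emph{hidden}. The pairs $(s,X)$ are the states of the dynamic hypergame of~\cite{KF20}. We use the opponent model of~\cite{KF20,KF21} in the following form.

\begin{assumption}\label{ass:inference}
When P1 plays $a$, the perception changes from $X$ to $\eta(X,a)$, where the inference mechanism $\eta$ satisfies $X\cup\{a\}\subseteq\eta(X,a)\subseteq A_1$, and $\eta(X,a)=X$ if $a\in X$.
\end{assumption}

\begin{assumption}\label{ass:random}
At a state $s\in\win_2(X)$ of his own, P2 with perception $X$ draws his action from a distribution that depends only on $(s,X)$. Its support is the set $\{b\in A_2\mid T(s,b)\in\win_2(X)\}$ of \emph{perceptually permissive} actions. Elsewhere his play is arbitrary.
\end{assumption}

Every perception $X$ that can arise satisfies $X_0\subseteq X\subseteq A_1$, so
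\begin{equation}\label{eq:mono}
\win_2(A_1)\subseteq\win_2(X)\subseteq\win_2(X_0).
\end{equation}

\begin{definition}[DASW Region]
A strategy of P1, possibly with memory, is \emph{DASW} from $s$ if, starting from $(s,X_0)$, it reaches $F$ with probability one against every strategy of P2 that satisfies Assumption~\ref{ass:random}. We write $\dwin$ for the set of states from which P1 has a DASW strategy.
\end{definition}

Both assumptions are in force throughout. All our results hold for every $\eta$ allowed by Assumption~\ref{ass:inference}.

\subsection{Pursuit Games}

For a graph $G$, the set $N_G[x]$ consists of $x$ and its neighbors.

\begin{definition}[Pursuit Game]\label{def:pursuit}
A \emph{map} is a pair $(G,H)$ of finite simple undirected graphs on the same vertex set $V$, such that $G$ is connected and every edge of $G$ is an edge of $H$. Put $n=|V|$ and $m=|E(H)|$. The pursuit game with $k$ pursuers is defined as follows.
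\begin{itemize}
\item A state is a triple $(c,r,i)$. The \emph{configuration} $c\in V^k$ gives the vertices of the pursuers, $r\in V$ is the vertex of the evader, and $i\in\{1,2\}$ is the player to move. Turns alternate, and a \emph{round} is a move of P1 followed by a move of P2.
\item The public actions change $c$ to any $c'$ with $c'_j\in N_G[c_j]$ for all $j$. We then write $c'\sim c$.
\item P2 changes $r$ to any $r'\in N_H[r]$.
\item A state is final if some pursuer is at $r$.
\end{itemize}
\end{definition}

The usual game has $H=G$, and a larger $H$ models a more mobile evader. A \emph{position} $(c,r)$ means the state $(c,r,1)$. We say that $c$ \emph{threatens} $r$ if $r\in N_G[c_j]$ for some $j$.

A hidden action may be any function from P1's states to P2's states. A \emph{shortcut} $u\to v$, where $u\ne v$, is the hidden action that moves one pursuer from $u$ to $v$ and changes nothing else. If no pursuer is at $u$, it only passes the turn.

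\begin{example}\label{ex:domino}
Let $G=H$ be the grid with the six cells
\[
\begin{array}{|c|c|c|}\hline 1&2&3\\\hline 4&5&6\\\hline\end{array}
\]
and let a single pursuer have the shortcut $2\to4$. Start from the position $(2,6)$. An evader who knows the shortcut survives in the square $\{2,3,5,6\}$. Indeed, the shortcut does not end there, and a pursuer on a cell other than his threatens at most two of the three cells of the square available to him. If the shortcut is hidden, P1 would like to reach the position $(2,4)$. Waiting at cell $2$ does not achieve this, because the evader then never leaves cell $6$.
\end{example}

\subsection{Problem Statement}

\begin{problem}
Given a pursuit game, determine the sets of hidden actions for which $\dwin=S$. In particular, how many shortcuts does P1 need, and how long does the capture take?
\end{problem}

\section{The Safe Graph}

Until P1 plays a hidden action, the play is governed by the positions that P2 wins in $\game(X_0)$. We arrange these in a graph.

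\begin{definition}[Safe Graph]
A position is \emph{safe} if it lies in $\win_2(X_0)$, and $R$ denotes the set of safe positions. The \emph{safe graph} has vertex set $R$. Two distinct positions $(c,r),(c',r')\in R$ are adjacent if $c'\sim c$ and $r'\in N_H[r]$. A safe position is an \emph{ambush} if some hidden action leads from it into $\win_1(X_0)$.
\end{definition}

The safe graph is undirected. Call a set $Q$ of positions \emph{closed} if every $(c,r)\in Q$ satisfies
\begin{itemize}
\item[(S1)] $c$ does not threaten $r$;
\item[(S2)] for every $c'\sim c$ there is $r'\in N_H[r]$ with $(c',r')\in Q$.
\end{itemize}
By the description of $\win_2(X_0)$ above, $R$ is closed and contains every closed set.

\begin{proposition}\label{prop:ambush}
Consider a pursuit game with any number of pursuers.
\begin{enumerate}
\item[(a)] If there is no ambush, then $\dwin=\win_1(A_1)=\win_1(X_0)$. If there is an ambush, then $\win_1(A_1)\ne\win_1(X_0)$.
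\item[(b)] If every component of the safe graph contains an ambush, then $\dwin=S$.
\end{enumerate}
\end{proposition}

\begin{proof}
In all cases P1 wins surely from $\win_1(X_0)$.

(a) If there is no ambush, no action of P1 leaves $\win_2(X_0)$, so the three sets in~\eqref{eq:mono} coincide. P2 does not leave this set either, whatever his perception, so it is disjoint from $\dwin$. For the second claim, every ambush lies in $\win_1(A_1)\setminus\win_1(X_0)$.

(b) From one of his own states in $\win_2(X_0)$, P2 moves to a safe position. From there, let P1 choose public actions uniformly at random until she reaches an ambush. The perception remains $X_0$. The successive positions form a finite Markov chain on $R$, in which every edge of the safe graph has positive probability in both directions. The chain therefore reaches an ambush with probability one. P1 then enters $\win_1(X_0)$ by a hidden action and wins surely.
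\end{proof}

We now show that the safe graph of a single pursuer has only one component. For the rest of this section $k=1$, so $c'\sim c$ means $c'\in N_G[c]$. A vertex $x$ is a \emph{corner} if $N_H[x]\subseteq N_G[y]$ for some $y\ne x$. We first treat maps without corners. The extremal choice in the proof is a standard device in the study of minimal separators; see, e.g.,~\cite{BB98} for related arguments.

\begin{lemma}\label{lem:nocorner}
If the map has no corner, then $R=\{(c,r)\mid r\notin N_G[c]\}$. If also $R\neq\emptyset$, then the safe graph is connected and has diameter at most $3n-1$.
\end{lemma}

\begin{proof}
Let $r\notin N_G[c]$ and $c'\in N_G[c]$. Then $c'\ne r$, and since $r$ is not a corner, some $r'\in N_H[r]$ lies outside $N_G[c']$. Hence the displayed set is closed, and by (S1) it equals $R$.

Suppose $R\ne\emptyset$. Choose a vertex $z$ and a component $K$ of $G-N_G[z]$ so that $|K|$ is as large as possible over all such choices. Let $B$ be the set of vertices outside $K$ that have a $G$-neighbor in $K$, and let $Z=V\setminus(K\cup B)$. Then $B\subseteq N_G[z]$ and $z\in Z$. Since $G$ is connected, we can fix some $w\in B$. In particular $|K|\le n-2$.

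We claim that $Z\subseteq N_G[w]$. If some $y\in Z$ were not $G$-adjacent to $w$, then $K\cup\{w\}$ would be connected in $G$ and disjoint from $N_G[y]$. This contradicts the maximality of $|K|$.

Take any safe position. Applying (S2) along a shortest path in $G$ to $z$, we reach a position $(z,r)\in R$ in at most $n-1$ steps. Applying (S2) once more gives an adjacent position $(w,r')\in R$. By (S1) and the claim, $r'\notin Z$. So $r'\in K\cup B$, and there is a vertex $r''\in K\cap N_G[r']$. The position $(z,r'')$ is safe, and it is adjacent to $(w,r')$ because $G\subseteq H$.

Thus every safe position is within $n+1$ steps of the set $\{z\}\times K$. This set is connected in the safe graph and has at most $n-2$ elements. The diameter is at most $2(n+1)+(n-3)=3n-1$.
\end{proof}

Corners are handled by the folding argument of~\cite{NW83,Q78}. We need to follow its effect on individual positions.

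\begin{lemma}\label{lem:fold}
Let $x$ be a corner. Then $(G-x,H-x)$ is a map. Its set $R'$ of safe positions is contained in $R$, and every position in $R$ is equal or adjacent to a position in $R'$.
\end{lemma}

\begin{proof}
Choose $y\ne x$ with $N_H[x]\subseteq N_G[y]$. Then
\[
N_G[x]\subseteq N_H[x]\subseteq N_G[y]\subseteq N_H[y].
\]
Let $f$ send $x$ to $y$ and fix all other vertices. By these inclusions, in each of the two graphs, $q\in N[p]$ implies both $f(q)\in N[p]$ and $f(q)\in N[f(p)]$. In particular $G-x$ is connected.

First, the set $Q=\{(c,r)\mid r\ne x,\ (f(c),r)\in R'\}$ is closed in $(G,H)$. Let $(c,r)\in Q$. If $r\in N_G[c]$, then $r=f(r)\in N_G[f(c)]$, which contradicts (S1) for $R'$. If $c'\in N_G[c]$, then $f(c')\in N_G[f(c)]$, and (S2) for $R'$ gives $r'\in N_H[r]$ with $(c',r')\in Q$. Hence $R'\subseteq Q\subseteq R$.

Second, the set $Q'=\{(c,f(r))\mid (c,r)\in R,\ c\ne x\}$ is closed in $(G-x,H-x)$. Let $(c,r)\in R$ with $c\ne x$. Condition (S1) for $(c,f(r))$ can fail only if $r=x$ and $y\in N_G[c]$. In that case the pursuer could move to $y$ and threaten all of $N_H[x]$, contrary to $(c,x)\in R$. For (S2), let $c'\in N_G[c]\setminus\{x\}$ and choose $r'\in N_H[r]$ with $(c',r')\in R$. Then $f(r')\in N_H[f(r)]$ and $(c',f(r'))\in Q'$. Hence $Q'\subseteq R'$.

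Finally, let $(c,r)\in R$. Since $f(c)\in N_G[c]$, there is $r'\in N_H[r]$ with $(f(c),r')\in R$. Then $(f(c),f(r'))\in Q'\subseteq R'$. As $f(r')\in N_H[r]$, this position is equal or adjacent to $(c,r)$.
\end{proof}

\begin{theorem}\label{thm:connected}
For one pursuer on any map, the safe graph is empty, or it is connected with diameter at most $3n-1$.
\end{theorem}

\begin{proof}
We use induction on $n$. Suppose $R\ne\emptyset$. If there is no corner, Lemma~\ref{lem:nocorner} applies. Otherwise delete a corner. By Lemma~\ref{lem:fold}, the safe graph of the smaller map is a nonempty subgraph of the original one, and every safe position is within one step of it. So the diameter is at most $3(n-1)-1+2\le 3n-1$.
\end{proof}

\begin{example}[Example~\ref{ex:domino} continued]
The six-cell grid has no corner, so all pairs of distinct non-adjacent cells are safe. The safe graph contains the path $(2,6),(1,5),(2,4)$, which ends in an ambush. P1 steps aside to cell $1$ to let the evader out and then returns to cell $2$. By repeating these two moves she reaches the ambush with probability one.
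\end{example}

\section{Deceptive Almost-Sure Winning with One Pursuer}

\subsection{The Winning Region}

Our main result follows from the connectivity of the safe graph.

\begin{theorem}\label{thm:all}
Consider one pursuer on any map, with arbitrary hidden actions. Then
\[
\dwin=\begin{cases}
S & \text{if } \win_1(A_1)\ne\win_1(X_0),\\
\win_1(X_0) & \text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:ambush}(a), the first case occurs exactly when there is an ambush, and in the second case $\dwin=\win_1(X_0)$. If there is an ambush, then by Theorem~\ref{thm:connected} it lies in the only component of the safe graph, and Proposition~\ref{prop:ambush}(b) applies.
\end{proof}

Next we determine which shortcuts create an ambush. If $(u,v)$ is safe, the shortcut $u\to v$ does so by capturing the evader at $v$. A shortcut might also help by placing the pursuer where the evader has no good reply. We show that this gives no further cases.

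We use the relation of Nowakowski and Winkler~\cite{NW83}. Write $p\succeq q$ if $(p,q,2)\in\win_1(X_0)$. By the usual fixed-point computation of $\win_1(X_0)$, this is the union of the relations $\succeq_j$ defined as follows. The relation $\succeq_0$ is equality. We have $p\succeq_{j+1}q$ if $p=q$, or if for every $q'\in N_H[q]$ there is $p'\in N_G[p]$ with $p'\succeq_j q'$.

\begin{lemma}\label{lem:trans}
The relation $\succeq$ is transitive.
\end{lemma}

\begin{proof}
We show by induction on $j$ that $p\succeq_j q$ and $q\succeq r$ imply $p\succeq r$. This is immediate if $p=q$ or $q=r$, which covers $j=0$. Otherwise let $r'\in N_H[r]$. There is $q'\in N_G[q]$ with $q'\succeq r'$. Since $N_G[q]\subseteq N_H[q]$, there is $p'\in N_G[p]$ with $p'\succeq_{j-1}q'$. By induction $p'\succeq r'$. As $r'$ was arbitrary, $p\succeq r$.
\end{proof}

\begin{theorem}\label{thm:shortcut}
Consider one pursuer on any map, and suppose that all hidden actions are shortcuts. If $(u,v)\in R$ for one of the shortcuts $u\to v$, then $\dwin=S$. Otherwise $\dwin=\win_1(X_0)$.
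\end{theorem}

\begin{proof}
If $(u,v)\in R$, then $(u,v)\in\win_1(A_1)\setminus\win_1(X_0)$ and Theorem~\ref{thm:all} applies.

Now let $u\to v$ be a shortcut with $(u,v)\notin R$. Then $u'\succeq v$ for some $u'\in N_G[u]$. When the pursuer is not at $u$, the shortcut has the same effect as standing still, which is a public action. Suppose that it leads from a position $(u,r)$ into $\win_1(X_0)$. Then $v\succeq r$, so $u'\succeq r$ by Lemma~\ref{lem:trans}, and hence $(u,r)\notin R$. So this shortcut creates no ambush. If all shortcuts are of this kind, Proposition~\ref{prop:ambush}(a) applies.
\end{proof}

\begin{corollary}\label{cor:one}
Consider one pursuer on a map with $\win_1(X_0)\ne S$. Some single shortcut, between two vertices at distance two in $G$, gives $\dwin=S$. If the map has no corner, then every shortcut between vertices that are not adjacent in $G$ does so.
\end{corollary}

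\begin{proof}
The second statement follows from Lemma~\ref{lem:nocorner} and Theorem~\ref{thm:shortcut}. For the first, note that $R\ne\emptyset$, and delete corners one at a time until none is left. By Lemma~\ref{lem:fold}, the resulting map $(G^*,H^*)$ has a safe set $R^*$ with $\emptyset\ne R^*\subseteq R$. Thus $G^*$ is connected and not complete, so it has vertices $u,v$ at distance two. Their distance in $G$ is also two, because $G^*$ is an induced subgraph. By Lemma~\ref{lem:nocorner}, $(u,v)\in R^*\subseteq R$.
\end{proof}

\subsection{The Capture Time}

Assumption~\ref{ass:random} allows arbitrarily small probabilities, so a time bound requires a specific opponent. The \emph{uniform evader} chooses uniformly among the vertices to which he has a perceptually permissive move.

Algorithm~\ref{alg:steer} follows a shortest path in the safe graph. When the evader strays from the path, the pursuer moves back and forth on one edge, or stands still, until he returns. This makes his motion a reversible random walk. The algorithm does not construct the hypergame, and it uses neither $\eta$ nor P2's probabilities.

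\begin{algorithm}[ht]
\caption{DASW strategy for one pursuer}\label{alg:steer}
\begin{algorithmic}[1]
\Require the current position $p$ and an ambush $p^*$
\If{$p\in R$}
  \State find a shortest path $p=(c_0,r_0),\dots,(c_\ell,r_\ell)=p^*$ in the safe graph
  \For{$i=1,\dots,\ell$}
     \State move to $c_i,c_{i-1},c_i,c_{i-1},\dots$ until the position is $(c_i,r_i)$
  \EndFor
  \State play a hidden action that leads from $p^*$ into $\win_1(X_0)$
\EndIf
\State follow a sure-winning strategy of $\game(X_0)$ that repeats no state
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Consider one pursuer on any map, and suppose that $\win_1(A_1)\ne\win_1(X_0)$. From every position, Algorithm~\ref{alg:steer} is a DASW strategy that plays a hidden action at most once. It captures the uniform evader in at most $12nm+7n^2=O(nm)$ expected rounds.
\end{theorem}

\begin{proof}
An ambush exists by Proposition~\ref{prop:ambush}(a), and $\ell\le3n-1$ by Theorem~\ref{thm:connected}. For the $i$-th iteration, form a bipartite graph $J$. It has a vertex $[0,q]$ for each safe position $(c_{i-1},q)$ and a vertex $[1,q']$ for each safe position $(c_i,q')$. These are joined when $q'\in N_H[q]$, so $J$ has at most $2m+n$ edges.

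During the iteration the perception is $X_0$. If the position corresponds to $[0,q]$, then P1 moves to $c_i$, and P2's permissive moves correspond exactly to the neighbors of $[0,q]$ in $J$. The same holds with the two sides exchanged. The play is therefore a Markov chain on $J$ that uses every edge with positive probability in both directions. It starts at $[0,r_{i-1}]$, and the iteration ends at the latest when it visits the neighboring vertex $[1,r_i]$. This happens with probability one, so the strategy is DASW.

Against the uniform evader the chain is the simple random walk on $J$. On a graph with $e$ edges, the expected time for this walk to go from a vertex to a given neighbor is at most $2e$~\cite{AKLLR79}. Each iteration thus takes at most $2(2m+n)$ expected rounds. The hidden action takes one round and the last line takes at most $n^2$ rounds. The total is at most
\[
2(3n-1)(2m+n)+1+n^2\le 12nm+7n^2 .
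\]
This is $O(nm)$ because $m\ge n-1$.
\end{proof}

For the lower bound we adapt the lollipop graph, which maximizes the hitting time of a random walk~\cite{BW90}. We must prevent the pursuer from driving the evader toward the ambush. We therefore put it at the end of a dead end, which he enters only while she is far away.

\begin{theorem}\label{thm:lower}
For all integers $d,L\ge2$ there is a map with $H=G$, $n=2d+2L+2$ and $m=d^2+2L+2$, together with one shortcut, such that the following holds for one pursuer. We have $\dwin=S$, but from some position every strategy of P1 needs at least $Ld(d-1)/2$ expected rounds to capture the uniform evader. For $\sqrt L\le d\le L$ this bound is $\Omega(nm)$.
\end{theorem}

\begin{proof}
Take a complete bipartite graph, called the \emph{core}, with sides $Y$ and $Y'$ of size $d$. Fix $o\in Y$ and attach two paths to $o$: one of length $L$ with far end $v$, and one of length $L+2$ with far end $u$. The shortcut is $u\to v$. The \emph{depth} of a vertex on either path is its distance from $o$, and $o$ has depth $0$.

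\emph{Safe positions.} Let $r$ be in the core and let $c'\ne r$ be any vertex. Then
\begin{equation}\label{eq:core}
N_G[r]\text{ contains a core vertex that $c'$ does not threaten.}
\end{equation}
If $c'$ is not adjacent to $r$, take $r$. Otherwise take a core neighbor of $r$ other than $c'$, and use that $G$ has no triangle. By~\eqref{eq:core}, every position with an unthreatened evader in the core is safe. For $r$ of depth $j\ge0$ we claim that
\begin{equation}\label{eq:depth}
(c,r)\in R\iff \dist(c,o)\ge j+2 .
\end{equation}
For $j=0$ this has just been shown, so let $j\ge1$. If $\dist(c,o)\ge j+2$, then $c$ does not threaten $r$, and the evader preserves the inequality by answering each move with a step toward $o$. Suppose that $\dist(c,o)\le j+1$. If the pursuer is on the evader's path, then she threatens him or she is between him and $o$, and in both cases she wins. Otherwise she walks to $o$ and arrives by her $(j+1)$-st move. He has made at most $j$ moves by then, so he is caught at $o$ or is still on his path, which she then sweeps. This proves~\eqref{eq:depth}. In particular $(u,v)\in R$, so $\dwin=S$ by Theorem~\ref{thm:shortcut}.

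\emph{The shortcut cannot be played early.} Let $Q$ be the set of safe positions with the evader in the core or at depth less than $L$. From $Q$, no action of P1 captures him, and he can always return to $Q$. In the core he uses~\eqref{eq:core}. At depth $1\le j<L$ he steps toward $o$. This also works after the pursuer jumps to $v$, because $\dist(v,o)=L\ge(j-1)+2$. Hence $Q\subseteq\win_2(A_1)$. If P1 plays the shortcut at a position in $Q$, the perception becomes $A_1$, and the evader is never caught.

Start with the pursuer at $u$ and the evader in $Y\setminus\{o\}$. Let $r_t$ be his vertex after $t$ rounds, and let $\tau$ be the first $t$ for which $r_t$ has depth $L$. Consider a strategy with finite expected capture time. By the previous paragraph, it almost surely plays only public actions in the first $\tau$ rounds, and the capture comes after round $\tau$. In particular $\tau$ is almost surely finite.

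\emph{A potential function.} Put $\beta=d(d-1)/2$. Let $\Phi(r)=d-1+j\beta$ if $r$ has depth $j\ge0$, and let $\Phi(r)=0$ on the rest of the core. Consider one of the first $\tau$ rounds, in which the evader is at $r$ and the pursuer makes a public move to $c'$. He chooses uniformly from $M=\{r'\in N_G[r]\mid(c',r')\in R\}$. We check that the expected increase of $\Phi$ is at most $1$.
\begin{itemize}
\item If $r\in Y\setminus\{o\}$, then $\Phi$ vanishes on $N_G[r]$.
\item If $r\in Y'$, then $\Phi$ changes only if he moves to $o$. If $o\in M$, then $c'\notin N_G[o]$, and so $Y\setminus\{c'\}\subseteq M$. He moves to $o$ with probability at most $1/(d-1)$, and $\Phi(o)=d-1$.
\item If $r=o$, then $\Phi$ can increase only if $M$ contains a vertex of depth $1$. In that case $\dist(c',o)\ge3$ by~\eqref{eq:depth}, so $M=N_G[o]$. The expected increase is $(2\beta-d(d-1))/(d+3)=0$.
\item If $r$ has depth $j\ge1$ and $M$ contains the neighbor of depth $j+1$, then by~\eqref{eq:depth} it also contains the neighbor of depth $j-1$. So the expected increase is at most $0$.
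\end{itemize}
Since $\Phi(r_0)=0$, it follows that $\mathbb E\,\Phi(r_{\min(t,\tau)})\le\mathbb E\min(t,\tau)$ for all $t$. Letting $t\to\infty$ gives $\mathbb E\,\tau\ge L\beta$.

Finally, if $\sqrt L\le d\le L$, then $n\le5L$ and $m\le4d^2$, so $L\beta\ge Ld^2/4\ge nm/80$.
\end{proof}

\section{Deception with Several Pursuers}

In open play an extra pursuer never hurts P1. Under misperception it can, because P2 may stop using the vertices that connect the parts of the map.

\begin{theorem}\label{thm:many}
Let P1 have $k\ge2$ pursuers, and let all hidden actions be shortcuts.
\begin{enumerate}
\item[(a)] On every map, some set of at most $n(1+\ln k)/k$ shortcuts gives $\dwin=S$.
\item[(b)] For every $t\ge1$ there is a map without corners on which $\dwin=S$ requires at least $t$ shortcuts. It can be chosen with $n=(2k+1)(t+k)$. It can also be chosen with $H=G$ and $n=4^kt+\binom{4^k}{2}$.
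\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $G$ is connected, (S2) shows that every component $\comp$ of the safe graph contains a position with any prescribed configuration. There are $n$ positions with a given configuration, so there are at most $n$ components. Fix $u\in V$ and put
\[
W(\comp)=\{r\mid (c,r)\in\comp\text{ for some $c$ with }c_1=u\}.
\]
Then $|W(\comp)|\ge k$. Otherwise, some configuration would have the first pursuer at $u$ and a pursuer on every vertex of $W(\comp)$, and a position of $\comp$ with this configuration would be final.

Put each vertex into a set $D$ independently with probability $\rho=(\ln k)/k$. Then add one vertex from each set $W(\comp)$ that was missed. The expected size of $D$ is at most $n\rho+n(1-\rho)^k\le n(1+\ln k)/k$, so some outcome is at most this large. Note that $u\notin W(\comp)$. With the shortcuts $u\to v$ for $v\in D\setminus\{u\}$, every component contains an ambush, and Proposition~\ref{prop:ambush}(b) applies.

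(b) Take graphs $G_0\subseteq H_0$ on a vertex set $U$ such that, for all distinct $r,c\in U$,
\begin{equation}\label{eq:base}
|N_{H_0}[r]|\ge2k+1\qquad\text{and}\qquad|N_{H_0}[r]\cap N_{G_0}[c]|\le2 .
\end{equation}
One choice has $|U|=2k+1$, with $G_0$ edgeless and $H_0$ complete. Another has $G_0=H_0$ equal to the hypercube of dimension $2k$. Take $t$ disjoint copies of $(G_0,H_0)$, on vertex sets $U_1,\dots,U_t$. Add one vertex, called a \emph{connector}, for each two-element subset $e$ of $U$. In both $G$ and $H$, join the connectors to each other, and join each connector $e$ to the copies of its two elements in every $U_i$. Then $(G,H)$ is a map, and the two choices of $U$ give the two stated values of $n$.

We first show that no safe position has the evader on a connector $e=\{x,y\}$. A pursuer on any connector threatens him. So suppose that the first two pursuers stand on copies of $p_1,p_2\in U$. They can move to connectors $e_1\supseteq\{p_1,x\}$ and $e_2\supseteq\{p_2,y\}$. Since $N_H[e]\subseteq N_G[e_1]\cup N_G[e_2]$, condition (S2) fails.

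Suppose that there are fewer than $t$ shortcuts. Then some $U_i$ contains the end $v$ of no shortcut $u\to v$. Let $Q$ be the set of positions with an unthreatened evader in $U_i$. This set is nonempty, since all pursuers may stand on one connector. From $(c,r)\in Q$, no action of P1 puts a pursuer on $r$. After her action, each pursuer threatens at most two vertices of $N_H[r]\cap U_i$. This holds by~\eqref{eq:base} for a pursuer in $U_i$, and by construction for the others. As $N_H[r]\cap U_i$ has at least $2k+1$ vertices, the evader can return to $Q$. Hence $Q\subseteq\win_2(A_1)$.

Now follow a play from $Q$. After any action of P1, the state lies in $\win_2(A_1)$. By~\eqref{eq:mono} and Assumption~\ref{ass:random}, P2 moves to a safe position, whatever his perception. His new vertex is thus unthreatened and is not a connector, so it lies in $U_i$. The play stays in $Q$ forever, and $\dwin\ne S$.

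It remains to check that there is no corner. If $r\in U_i$, any other vertex is $G$-adjacent or equal to at most two of the vertices of $N_H[r]\cap U_i$, of which there are at least five. If $e$ is a connector and $N_H[e]\subseteq N_G[y]$, then $N_G[y]$ contains all connectors. So $y$ is a connector. It contains both elements of $e$, and therefore $y=e$.
\end{proof}

The same maps separate hidden moves from announced ones.

\begin{corollary}\label{cor:gap}
For every $t\ge1$ there is a connected graph $G=H$ on $16t+120$ vertices such that, in order to win almost surely from every state:
\begin{enumerate}
\item[(i)] one pursuer needs only one hidden shortcut, and any shortcut between non-adjacent vertices will do;
\item[(ii)] one pursuer needs at least $t$ shortcuts if P2 knows them;
\item[(iii)] two pursuers need at least $t$ shortcuts even if these are hidden.
\end{enumerate}
\end{corollary}

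\begin{proof}
Use the hypercube construction with $k=2$. Item (iii) is Theorem~\ref{thm:many}(b), and (i) follows from Lemma~\ref{lem:nocorner} and Theorem~\ref{thm:shortcut}. For (ii), the proof that $Q\subseteq\win_2(A_1)$ applies unchanged to one pursuer.
\end{proof}

Undirected moves are also essential to Corollary~\ref{cor:one}. Take $t$ disjoint undirected $4$-cycles and a hub. Add a one-way move from every vertex to the hub, and from the hub to one vertex of each cycle. Give both players these moves. A single pursuer always threatens the hub, so the evader never leaves his cycle. As in Example~\ref{ex:domino}, he survives in any cycle in which no shortcut ends. So $t$ shortcuts are needed, although the digraph is strongly connected.

\section{An Illustrative Example}

Consider pursuit on a $4\times4$ gridworld without obstacles, with cells $\{0,1,2,3\}^2$. Both agents can move north, east, south or west, or stand still. The single pursuer can also make one diagonal step, from $u=(1,1)$ to $v=(2,2)$, and no other.

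The grid has no triangle and no vertex of degree one, so it has no corner in our sense. Of the $256$ positions, $16$ have both agents on one cell and $48$ have them on adjacent cells. By Lemma~\ref{lem:nocorner}, the other $192$ are safe.

Suppose that the diagonal step is announced. Then P1 gains the position $(u,v)$, but the evader can remain among the other $191$ safe positions. From any of them, P1 moves to a cell $c'$ other than his cell $r$. The set $N_G[r]$ has at least three cells, and at least four if it contains $v$, while $c'$ threatens at most two of them. So he can move to an unthreatened cell other than $v$. The announced step therefore gains exactly one position.

If the same step is hidden, it gains all $192$ positions, by Corollary~\ref{cor:one}. More generally, consider any connected gridworld, with or without obstacles, in which every free cell has at least two free neighbors. There, any one hidden diagonal step between free cells gives $\dwin=S$.

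\section{Conclusion}

We determined the deceptive almost-sure winning region of a single pursuer on every connected undirected map on which the evader can make all of her public moves. Hidden actions win either everywhere or nowhere new, one shortcut always suffices, and the worst-case expected capture time against the uniform evader is $\Theta(nm)$. For any fixed number of two or more pursuers, the worst-case number of shortcuts is $\Theta(n)$.

These results rest on Assumption~\ref{ass:random}, and they show its price for P2: on these maps, a maximally permissive evader can lose from every state because of one missing edge in his model of a single pursuer. Two questions remain open. Theorem~\ref{thm:lower} concerns a prescribed shortcut, and we do not know the worst-case capture time when P1 may place the shortcut herself. The bounds in Theorem~\ref{thm:many} also leave a gap of order $\log k$ when $k$ grows.

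\begin{thebibliography}{99}

\bibitem{AF84} M.~Aigner and M.~Fromme. A game of cops and robbers. \emph{Discrete Applied Mathematics} 8, 1984.

\bibitem{AKLLR79} R.~Aleliunas, R.~M. Karp, R.~J. Lipton, L.~Lov\'asz and C.~Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. In \emph{FOCS}, 1979.

\bibitem{BB98} A.~Berry and J.-P. Bordat. Separability generalizes Dirac's theorem. \emph{Discrete Applied Mathematics} 84, 1998.

\bibitem{BM17} A.~Bonato and G.~MacGillivray. Characterizations and algorithms for generalized Cops and Robbers games. \emph{Contributions to Discrete Mathematics} 12(1), 2017.

\bibitem{BW90} G.~Brightwell and P.~Winkler. Maximum hitting time for random walks on graphs. \emph{Random Structures and Algorithms} 1, 1990.

\bibitem{CCNV11} J.~Chalopin, V.~Chepoi, N.~Nisse and Y.~Vax\`es. Cop and robber games when the robber can hide and ride. \emph{SIAM Journal on Discrete Mathematics} 25, 2011.

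\bibitem{KP12} A.~Kehagias and P.~Pra{\l}at. Some remarks on cops and drunk robbers. \emph{Theoretical Computer Science} 463, 2012.

\bibitem{KW14} N.~Komarov and P.~Winkler. Capturing the drunk robber on a graph. \emph{Electronic Journal of Combinatorics} 21(3), 2014.

\bibitem{KF20} A.~N. Kulkarni and J.~Fu. Synthesis of deceptive strategies in reachability games with action misperception. In \emph{IJCAI}, 2020. arXiv:2002.07045.

\bibitem{KF21} A.~N. Kulkarni and J.~Fu. Synthesis of deceptive strategies in reachability games with action misperception (technical report). arXiv:2104.11676, 2021.

\bibitem{NW83} R.~Nowakowski and P.~Winkler. Vertex-to-vertex pursuit in a graph. \emph{Discrete Mathematics} 43, 1983.

\bibitem{Q78} A.~Quilliot. \emph{Jeux et pointes fixes sur les graphes}. Th\`ese de 3\`eme cycle, Universit\'e de Paris VI, 1978.

\bibitem{SHF23} C.~Shi, S.~Han and J.~Fu. Quantitative planning with action deception in concurrent stochastic games. In \emph{AAMAS}, 2023. arXiv:2301.01349.

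\bibitem{UHKF24} S.~Udupa, A.~Hemida, C.~A. Kamhoua and J.~Fu. Reactive synthesis of sensor revealing strategies in hypergames on graphs. arXiv:2412.01975, 2024.

\end{thebibliography}

\end{document}
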